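\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assum}{Assumption}
\newtheorem{oracle}{Oracle}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\bar{B}}

\title{The oracle complexity of higher-order cutting planes\\ for smoothly indexed max-type functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Higher-order cutting-plane models of a max-type function are built from derivatives of active selection functions whose indices are unknown. For finitely many selection functions and under a growth condition, they are known to give superlinear convergence in oracle calls. We determine what is possible when the selection functions are $\C^{q+1}$ and depend smoothly on an index in $[0,1]^d$. In fixed dimension $n\ge d\ge 1$ and under growth of order $p\ge2$, the optimal exponent of $1/\eps$ in the number of $q$th-order oracle calls needed to locate the minimum up to $\eps$ is
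\[
d\Big(\frac p2-1\Big)+(n-d)\max\Big\{0,\frac{p}{q+1}-1\Big\}.
\]
A deterministic trust-region method attains it, and no randomized method does better. In particular, for $p\ge3$, an interval of indices already rules out a guarantee of linear convergence. If the oracle differentiates the objective itself, then $d$ has to be replaced by $n$. If it differentiates the selection function and also reveals its index, then $d$ has to be replaced by $0$. For $p=2$ these exponents vanish. In that case, if $q\ge2$ and $d<n$, we separate the first two oracles by their dependence on the growth constant.
\end{abstract}

\section{Introduction}\label{sec:intro}

A bundle method spends oracle calls on serious steps, which move the iterate, and on null steps, which improve the model. A rate for the serious steps becomes a rate for the oracle calls only if the null steps can be counted. Gebken and Ulbrich \cite{GU} consider functions $f=\max_{s\in S}f_s$ with a compact index set $S$ that grow with order $p$ around their minimum $x^*$. Their oracle returns the derivatives up to order $q\ge p$ of one active selection function $f_s$, but not the index $s$. Using maxima of the resulting Taylor polynomials as models, they obtain local R-superlinear convergence of the serious steps (\cite{GU}, Thm.\ 4.4). If $S$ is finite, then $|S|$ bounds the length of their inner loop, and the convergence is also superlinear in oracle calls (\cite{GU}, Lem.\ 4.1 and Cor.\ 4.5). For infinite $S$, they only show that this loop terminates. Moreover, their experiments use the derivatives of $f$ in place of those of $f_s$, and they leave open how these two oracles are related (\cite{GU}, Sec.\ 7).

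We study both questions for selection functions that are $\C^{q+1}$ in $x\in\R^n$ and depend smoothly on $s\in[0,1]^d$, $d\ge1$. For fixed $n$ and $p\ge2$, we prove that the optimal exponent of $1/\eps$ in the number of calls needed to locate $x^*$ up to $\eps$ (cf.\ Def.\ \ref{def:exponent}) is
\begin{equation}\label{eq:alpha}
\alpha(\nu):=\nu\Big(\frac p2-1\Big)+(n-\nu)\max\Big\{0,\frac p{q+1}-1\Big\},
\end{equation}
where $\nu$ depends on the oracle as follows:
\begin{center}
\begin{tabular}{lcc}
\toprule
The oracle returns & $\nu$ & $\alpha(\nu)$ for $q\ge p-1$, $d\le n$\\
\midrule
derivatives of an active $f_s$ up to order $q$ & $\min\{d,n\}$ & $d(p-2)/2$\\
a subgradient and all derivatives of $f$ & $n$ & $n(p-2)/2$\\
derivatives of an active $f_s$ up to order $q$, and $s$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
For $q\ge p\ge3$, this has three consequences. First, superlinear convergence in oracle calls does not extend from finite index sets to an interval, whatever method is used. Second, higher-order cutting planes remain useful, since they replace the dimension of the variable by the dimension of the index in the exponent. Derivatives of $f$ cannot achieve this, so for $d<n$ the two oracles of \cite{GU} differ in power. Third, the remaining exponent is due entirely to the index being hidden.

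To our knowledge, the closest earlier results are the following:
\begin{itemize}
\item Fast convergence in oracle calls is known under additional structure. Lewis and Wylie \cite{LW} treat nondegenerate finite max-type functions with hidden indices, Zhang and Sra \cite{ZS} treat piecewise smooth functions, and Charisopoulos and Davis \cite{CD} treat sharp minima with known optimal value.
\item Minimizing a $\C^k$ function globally up to an error $\tau$ takes on the order of $\tau^{-n/k}$ calls, where the lower bound is proved by hiding a bump \cite{NY}. On a ball of radius $\eps$ and with $\tau=\eps^p$, $p\ge k$, this count becomes $\eps^{-n(p/k-1)}$. It also underlies the cluster problem \cite{DK} and the near-optimality dimension \cite{M}. Thus the numbers $\alpha(0)$ and $\alpha(n)$ are familiar from $\C^{q+1}$ and $\C^2$ functions. What is new is the intermediate exponent, and that all three exponents occur on one function class.
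\item The null steps of \cite{GU} resemble the exchange method of semi-infinite programming \cite{BF}. Second-order estimates for discretizing the index set \cite{S} suggest $\tau^{-d/2}$ cuts, i.e., the exponent $dp/2$. For $q\ge p-1$ and $d\le n$, the optimal exponent is smaller than this by $d$.
\item Recent lower bounds for weakly convex functions \cite{LP} concern approximate stationarity in a dimension that grows with the accuracy, and they do not involve an index set.
\end{itemize}

The idea of the lower bound is to write a constant function as the envelope of a moving concave paraboloid. If the apex skips a small region, then the envelope has a dip there. This costs no smoothness in the index, and it cannot be noticed elsewhere unless the index is revealed. For the upper bound, we group the selection functions into classes such that the null steps end as soon as one class occurs twice. The number of classes then takes over the role of $|S|$ in \cite{GU}. To make this number small enough, we combine three known tools: rounding by shallow cuts \cite{GLS}, moving trial points towards an interior point \cite{BN07}, and Yomdin's technique of reparametrizing polynomial approximations \cite{Y,G}.

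We only count oracle calls. As in \cite{GU}, nonconvex subproblems have to be solved globally, and our constants depend on $n$. The hard instances are nonconvex and have critical points other than $x^*$, which the growth condition permits.

Sec.\ \ref{sec:prelim} fixes the function class and the oracles. The lower bounds are proved in Sec.\ \ref{sec:lower} and the upper bounds in Sec.\ \ref{sec:upper}. Sec.\ \ref{sec:quadratic} treats quadratic growth, and Sec.\ \ref{sec:outlook} lists open questions.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and the maximum norm, $\B_r(x)$ for closed Euclidean balls, and $t_+:=\max\{0,t\}$. The Taylor polynomial of order $q$ of a function $g$ with center $y$ is $T^qg(\cdot,y)$. Throughout, the integers $n,d,q\ge1$ and $p\ge2$ are fixed, $U:=(-1,1)^n$, and $S:=[0,1]^d$.

\begin{assum}\label{A1}
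We have $f(x)=\max_{s\in S}f_s(x)$ for $x\in U$. All partial derivatives of $(s,x)\mapsto f_s(x)$ of arbitrary order in $s$ and of order at most $q+1$ in $x$ exist and are continuous on $S\times U$.
\end{assum}

\begin{assum}\label{A2}
There are $x^*\in U$ and $\beta>0$ with $f(x)\ge f(x^*)+\beta\|x-x^*\|^p$ for all $x\in U$.
\end{assum}

These are the assumptions of \cite{GU}, with smooth instead of continuous dependence on $s$. An \emph{instance} consists of a family $(f_s)_{s\in S}$ satisfying both assumptions and a map $s:U\to S$ with $f_{s(x)}(x)=f(x)$. By \emph{derivative bounds} we mean one upper bound for the absolute value of each derivative in Assumption \ref{A1}, including order zero. The first of the following oracles is the one analyzed in \cite{GU}, and the second includes the one used in the experiments there.

\begin{oracle}\label{O1}
At $x\in U$, it returns the polynomial $T^qf_{s(x)}(\cdot,x)$.
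\end{oracle}
\begin{oracle}\label{O2}
At $x\in U$, it returns $f(x)$, the subgradient $\nabla f_{s(x)}(x)$, and all derivatives of $f$ at $x$, of any order, that exist.
\end{oracle}
\begin{oracle}\label{O3}
At $x\in U$, it returns $T^qf_{s(x)}(\cdot,x)$ and the index $s(x)$.
\end{oracle}

We set $\nu:=\min\{d,n\}$ for Oracle \ref{O1}, $\nu:=n$ for Oracle \ref{O2}, and $\nu:=0$ for Oracle \ref{O3}. Calling Oracle \ref{O1} on a finite set $W$ yields the cutting-plane model of \cite{GU},
\[
\T^{q,W}(z):=\max_{y\in W}T^qf_{s(y)}(z,y),
\]
with $\T^{q,\emptyset}:=-\infty$.

A \emph{method} knows $n,d,p,q$, chooses each query based on the previous answers, and names a point $\hat x^l$ after $l$ calls. It may depend measurably on a random seed that is independent of the instance.

\begin{definition}\label{def:exponent}
For a run of a method on an instance, let $N(\eps)$ be the least $l_0\ge1$ such that $\|\hat x^l-x^*\|\le\eps$ for all $l\ge l_0$, or $\infty$ if there is none. The \emph{exponent} of the run is
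\[
\limsup_{\eps\to0}\frac{\ln N(\eps)}{\ln(1/\eps)}.
\]
\end{definition}

A run that converges R-linearly in oracle calls has exponent $0$. Finally, we need the algebraic lemma of Yomdin and Gromov \cite{Y,G} (see \cite{BN21} for a complete proof).

\begin{theorem}\label{thm:YG}
Let $\Sigma\subseteq[-1,1]^m$ be a semialgebraic set of dimension at most $d$. Then $\Sigma$ is the union of the images of finitely many $\C^2$ maps $(0,1)^d\to\Sigma$ whose first and second partial derivatives are bounded by $1$. The number of maps is bounded in terms of $m$, $d$, and the number and degrees of the polynomials describing $\Sigma$, independently of their coefficients.
\end{theorem}

\section{Hidden minima and lower bounds}\label{sec:lower}

In this section, we construct a random instance on which every method has exponent at least $\alpha(\nu)$. It consists of nested plateaus, each of which hides the next one in a small box. Since every plateau needs its own selection functions, we first show how countably many families fit into one index set.

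\begin{lemma}\label{lem:glue}
Let $\gamma\in(0,1)$, and let $\Phi_i:S\times U\to\R$, $i\in\N$, be as smooth as in Assumption \ref{A1}, with derivative bounds that are each $O(\gamma^i)$. Then $f:=\max\{0,\sup_{i,t}\Phi_i(t,\cdot)\}$ satisfies Assumption \ref{A1}. Every $\Phi_i(t,\cdot)$ is a selection function, with an index that only depends on $(i,t)$.
\end{lemma}
\begin{proof}
Choose smooth $\omega,\pi:[0,1]\to[0,1]$ such that $\omega=0$ near $0$ and $1$, $\omega=1$ on $[1/3,2/3]$, and $\pi([1/3,2/3])=[0,1]$. For $s_1\in[1/(i+1),1/i]$, let $\xi:=i(i+1)s_1-i$ and
\[
f_s(x):=\omega(\xi)\,\Phi_i\big((\pi(\xi),s_2,\dots,s_d),x\big).
\]
For $s_1=0$, let $f_s:=0$. A derivative of order $k$ in $s$ and at most $q+1$ in $x$ is $O(i^{2k}\gamma^i)=o(s_1)$, uniformly in the other variables. By induction, all these derivatives exist, vanish, and are continuous at $s_1=0$. The functions $0$ and $\Phi_i(t,\cdot)$ occur among the $f_s$, and every $f_s$ is a convex combination of two of them. Hence $\max_sf_s=f$.
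\end{proof}

For the construction, we assume that
\begin{equation}\label{eq:case}
p\ge3,\qquad\text{and}\qquad \nu=n\ \text{ or }\ p>q+1.
\end{equation}
Write $x=(u,v)\in\R^\nu\times\R^{n-\nu}$, where one of the blocks may be absent. Let $h_1:=4^{-4}$ and
\[
\theta_j:=h_j^p,\qquad h_{j+1}:=(2^j\theta_j)^{1/2},\qquad b_j:=(2^j\theta_j)^{1/(q+1)}.
\]
Since $p\ge3$, induction gives $h_j\le4^{-j-3}$ and $h_{j+1}\le h_j^{5/4}$. Thus $2^j=h_j^{-o(1)}$ and $h_{j+1}\le b_j<1$.

Given a center $c^j=(u^j,v^j)$, let $Q_j:=c^j+[-h_j,h_j]^n$. Divide $Q_j$ into congruent cells, using $\lfloor h_j/(3h_{j+1})\rfloor$ intervals in each $u$-coordinate and $\lfloor h_j/(2\sqrt n\,b_j)\rfloor$ intervals in each $v$-coordinate. By \eqref{eq:case}, the number of intervals in each coordinate grows like a positive power of $1/h_j$. Fix $j_0$ such that these numbers are positive for all $j\ge j_0$. The number of cells is
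\begin{equation}\label{eq:Mj}
M_j=h_j^{-\alpha(\nu)+o(1)}.
\end{equation}
Starting from $c^{j_0}:=0$, let $c^{j+1}$ be the center of a uniformly random cell of $Q_j$, with independent choices for different $j$. The box
\[
H_j:=c^{j+1}+[-2h_{j+1},2h_{j+1}]^\nu\times[-\sqrt{n+1}\,b_j,\sqrt{n+1}\,b_j]^{n-\nu}
\]
lies in the interior of this cell, and $Q_{j+1}\subseteq H_j\subseteq Q_j\subseteq U$. Let $x^*$ be the common point of all $Q_j$.

Fix a nondecreasing $\C^\infty$ function $\chi:\R\to\R$ with $\chi(0)=0$, $\chi(t)\ge t$ on $[0,1]$, and $\chi=1$ on $[1,\infty)$. Define
\begin{align*}
\psi_j(v)&:=\theta_j\,\chi\big((\|v-v^{j+1}\|^2-nh_{j+1}^2)/b_j^2\big),\\
g_j(x)&:=\max\big\{\theta_j-2^{-j}(2h_{j+1}-\|u-u^{j+1}\|_\infty)_+^2,\ \psi_j(v)\big\},\\
f(x)&:=\max\big\{0,\ \sup\nolimits_{j\ge j_0}g_j(x)\big\},
\end{align*}
where the entry of $g_j$ belonging to an absent block is omitted. By the choice of the parameters,
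\begin{equation}\label{eq:gj}
g_j\le\theta_j\ \text{ on }U,\qquad g_j=\theta_j\ \text{ on }U\setminus H_j,\qquad g_j\le0\ \text{ on }Q_{j+1}.
\end{equation}

\begin{lemma}\label{lem:growth}
The function $f$ satisfies Assumption \ref{A2} with $f(x^*)=0$.
\end{lemma}
\begin{proof}
By \eqref{eq:gj}, $f(x^*)=0$. Let $t:=\|x-x^*\|>0$, and let $j\ge j_0$ be minimal with $t>6\sqrt n\,h_{j+1}$. Then $t\le Ch_j$ for a constant $C$, by minimality if $j>j_0$ and by boundedness of $U$ otherwise. If $\|u-u^{j+1}\|_\infty\ge2h_{j+1}$, then $g_j(x)=h_j^p\ge(t/C)^p$. Otherwise, since $x^*\in Q_{j+1}$,
\[
\|v-v^{j+1}\|\ge t-3\sqrt n\,h_{j+1}\ge t/2.
\]
In particular $\nu<n$, so $b_j\le h_j$. Furthermore, $\|v-v^{j+1}\|^2-nh_{j+1}^2\ge t^2/5$. Therefore
\[
g_j(x)\ge\psi_j(v)\ge\min\{h_j^p,\ h_j^{p-2}t^2/5\},
\]
which is again at least a fixed positive multiple of $t^p$.
\end{proof}

The next lemma states that the oracle says nothing about the position of $H_j$ until a query hits it.

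\begin{lemma}\label{lem:hide}
For each of the three oracles, $f$ has a representation satisfying Assumption \ref{A1} and a map $s(\cdot)$ with the following property: For every $j\ge j_0$, there is a map $\mathcal O_j$ on $U$, determined by $c^{j_0},\dots,c^j$, that agrees with the oracle on $U\setminus H_j$.
\end{lemma}
\begin{proof}
\textbf{Part 1:} For Oracles \ref{O1} and \ref{O3}, we write $g_j$ as the maximum of the functions
\begin{align}
&\theta_j-2^{-j}\|u-y\|^2, && y\in[-1,1]^\nu,\ \|y-u^{j+1}\|_\infty\ge2h_{j+1} &&(\text{if }\nu>0),\label{eq:famA}\\
&\psi_j(v)-2^{-j}\|u-y\|^2, && y\in[-1,1]^\nu &&(\text{if }\nu<n).\label{eq:famB}
\end{align}
The parameter set in \eqref{eq:famA} is a union of $2\nu$ boxes of dimension $\nu\le d$. For Oracle \ref{O2}, where $\nu=n$, we instead write $g_j$ as the maximum of
\begin{equation}\label{eq:famC}
\theta_j-2^{-j}(x_\ell-y)^2,\qquad \ell\in\{1,\dots,n\},\ y\in[-1,1],\ |y-c^{j+1}_\ell|\ge2h_{j+1}.
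\end{equation}
These are $2n$ families over intervals. They give the same function as \eqref{eq:famA}, because the distance to the complement of a cube is attained along a coordinate direction.

In all cases, stage $j$ consists of a fixed number of families, each of which can be parametrized affinely by $S$. Their derivative bounds are $O(2^{-j})$. For $\psi_j$, this holds because it is constant for $\|v-v^{j+1}\|\ge\sqrt{n+1}\,b_j$, so that its derivatives up to order $q+1$ are $O(\theta_jb_j^{-q-1})=O(2^{-j})$. We enumerate the families stage by stage and apply Lem.\ \ref{lem:glue}.

\textbf{Part 2:} Let $s(x^*):=0$. For $x\ne x^*$, let $i$ be minimal with $g_i(x)=f(x)$, which exists since $f(x)>0$ and $\theta_i\to0$. We select an active function of stage $i$ by a rule that only depends on $x$ and $c^{i+1}$. For $x\notin H_i$, the rule is as follows. For Oracle \ref{O1}, we take $y=u$ in \eqref{eq:famA} if $\|u-u^{i+1}\|_\infty>2h_{i+1}$, and $y=u$ in \eqref{eq:famB} otherwise. Either function coincides near $x$ with
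\[
(u',v')\mapsto\theta_i-2^{-i}\|u'-u\|^2.
\]
For Oracle \ref{O2}, we take $y=x_\ell$ in \eqref{eq:famC} for an admissible $\ell$, so that the subgradient is zero. For Oracle \ref{O3}, stage $i$ consists of the single function $\psi_i$. It equals $\theta_i$ near $x$, and we use an index for it that only depends on $i$.

\textbf{Part 3:} By \eqref{eq:gj}, on the open set $U\setminus H_j$ we have
\[
f=f^{(j)}:=\max\{g_{j_0},\dots,g_{j-1},\theta_j\},
\]
and $f^{(j)}$ is determined by $c^{j_0},\dots,c^j$. If $f^{(j)}(x)=g_i(x)$ for some $i<j$, let $\mathcal O_j(x)$ consist of the data of the function selected in the first such stage. Otherwise, let it consist of the data found in Part 2 for stage $j$ outside $H_j$, which do not involve $c^{j+1}$. For Oracle \ref{O2}, we add the existing derivatives of $f^{(j)}$ at $x$. This map has the required property.
\end{proof}

It remains to apply the usual argument for a hidden bump at every scale.

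\begin{theorem}\label{thm:lower}
For each of the three oracles, there is a probability distribution on instances such that every method almost surely has exponent at least $\alpha(\nu)$. In particular, for any countable set of possibly randomized methods, there is a single instance on which all of them almost surely have exponent at least $\alpha(\nu)$.
\end{theorem}
\begin{proof}
\textbf{Part 1:} Assume \eqref{eq:case}. Fix the seed of the method and $c^{j_0},\dots,c^j$. Run the method for $l_j:=\lfloor M_j/j^2\rfloor$ calls with answers from $\mathcal O_j$, and let $\hat x$ be the point it names. This simulated run does not depend on the random cell containing $H_j$. Hence the probability that one of its queries lies in $H_j$ is at most $j^{-2}$. If $K_j$ is the number of intervals in the first coordinate, then the probability that $H_j$ meets $\B_{h_j/j^2}(\hat x)$ is at most $j^{-2}+2/K_j$.

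Both bounds are summable. By the Borel--Cantelli lemma, almost surely neither event occurs for large $j$. For such $j$, Lem.\ \ref{lem:hide} shows that the simulated run is the beginning of the true run, and $x^*\in H_j$ gives $N(h_j/j^2)>l_j$. By \eqref{eq:Mj}, the exponent is at least $\alpha(\nu)$.

\textbf{Part 2:} If \eqref{eq:case} fails and $\alpha(\nu)>0$, then $3\le p\le q+1$ and $0<\nu<n$. So we are dealing with Oracle \ref{O1}, $\nu=d$, and $\alpha(\nu)=d(p/2-1)$. Take the instance from Part 1 in the variable $u\in\R^d$ and add $\|v\|^2$ to all selection functions. Assumption \ref{A2} persists, since $U$ is bounded and $p\ge2$. One call for the new instance can be simulated by one call for the old one, so the bound carries over. The last claim of the theorem follows from Fubini's theorem.
\end{proof}

For the method of \cite{GU}, whose radii $\eps_j$ decrease doubly exponentially, this means that the number of null steps can grow doubly exponentially.

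\begin{corollary}\label{cor:null}
Let $q\ge p\ge3$ and $d\le n$. Consider \cite{GU}, Alg.\ 4.2, with fixed parameters $\sigma,\kappa$ and a fixed rule for choosing model minima. There is an instance such that, for all rational initial data $x^1,\eps_1$ to which \cite{GU}, Thm.\ 4.4, applies, the number $L_j$ of calls in the first $j$ iterations satisfies
\[
\limsup_{j\to\infty}\frac{\ln L_j}{\ln(1/\eps_j)}\ge\frac{d(p-2)}2.
\]
\end{corollary}
\begin{proof}
Apply Thm.\ \ref{thm:lower} to the countably many methods given by rational initial data, each naming its current iterate and halting if it would leave $U$. For admissible data, $\|x^i-x^*\|\le\eps_i$ for all $i$. So for $\eps\in[\eps_{j+1},\eps_j)$, we have $N(\eps)\le L_j$ and $\ln(1/\eps)\ge\ln(1/\eps_j)$.
\end{proof}

\begin{remark}\label{rem:practical}
The instance for Oracle \ref{O2} also shows that for $q\ge p\ge3$, \cite{GU}, Thm.\ 4.4, becomes false if the models are built from derivatives of $f$. Indeed, let $x^1$ be an interior point of $Q_j\setminus H_j$. Such points exist arbitrarily close to $x^*$. Since $f$ is constant near $x^1$, so is the first model. Thus $x^1$ minimizes it and passes the test for a serious step, and the constant sequence is a possible run.
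\end{remark}

\section{Trust-region method with optimal exponent}\label{sec:upper}

In this section, we show that the bounds in Thm.\ \ref{thm:lower} are attained. The main task is to find a point with value $f(x^*)+O(\tau)$ in a trust region containing $x^*$. We do this by covering the trust region with smaller balls and bisecting on the objective value.

Fix an instance and a closed ball $V\subseteq U$ containing $x^*$. For a tolerance $\tau$, let
\[
\Lambda:=\ln(1/\tau),\qquad\delta:=\tau/\Lambda.
\]
The slowly growing factor $\Lambda$ stands in for all constants that the method does not know. We always assume that $\tau$ is small enough. Up to and including Lem.\ \ref{lem:step}, this threshold, the constants $C$, and the terms $O(\cdot)$ and $o(1)$ for $\tau\to0$ only depend on $n,d,q$, on derivative bounds on $S\times V$, and on the integer $k$ where one occurs. In particular, $C\delta\le\tau$ for every such constant. On $V$, every $f_s$ is $\Lambda$-Lipschitz with $|f_s|\le\Lambda$, and $f_s+\Lambda\|\cdot\|^2$ is convex, i.e.,
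\begin{equation}\label{eq:weak}
f_s((1-t)z+tz')\le(1-t)f_s(z)+tf_s(z')+\Lambda t(1-t)\|z-z'\|^2\qquad\forall t\in[0,1].
\end{equation}
Consider a level $\theta\in[-\Lambda,\Lambda]$ and a ball $B=\B_r(a)\subseteq V$ with $\delta^{1/2}\le r\le\delta^{1/(q+1)}$. By Taylor's theorem,
\begin{equation}\label{eq:taylor}
|f_s(z)-T^qf_s(z,y)|\le C\delta\le\tau\qquad\forall y,z\in B,\ s\in S.
\end{equation}
We abbreviate $R:=\Lambda r^2\ge\tau$ and $\eta:=\tau/R\in(0,1]$.

\begin{definition}
A \emph{level test} for $(B,\theta)$ is a procedure that either returns a point $y\in B$ with $f(y)\le\theta+11\tau$ or fails, and that does not fail if
\begin{equation}\label{eq:promise}
\|x^*-a\|\le r/2\qquad\text{and}\qquad\theta\ge f(x^*)+\tau.
\end{equation}
\end{definition}

\subsection{Rounding with first-order information}

The set
\[
D:=\{z\in B: f(z)+\Lambda\|z-a\|^2\le\theta+R\}
\]
is convex and contains all $z\in B$ with $f(z)\le\theta$. In particular, $\B_\delta(x^*)\subseteq D$ if \eqref{eq:promise} holds. We round $D$ by the shallow-cut ellipsoid method (\cite{GLS}, Sec.\ 3.3).

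\begin{lemma}\label{lem:round}
Let $\mu:=1/((n+1)\sqrt n)$. There is a procedure that makes $O(\Lambda)$ calls to any of the three oracles and either fails or returns an ellipsoid $E=c+A\B_1(0)$ with
\[
E':=c+\mu A\B_1(0)\subseteq D\subseteq E.
\]
It does not fail if \eqref{eq:promise} holds. For $r=\delta^{1/2}$, returning $c$ yields a level test.
\end{lemma}
\begin{proof}
Start with $E=B$ and check whether the $2n$ points $c\pm Ae_i/(n+1)$ lie in $D$, calling the oracle only at those in $B$. If they all do, then their convex hull, and hence $E'$, is contained in $D$. Otherwise, for one of these points $y$, we know a vector $g$ with $g^\top(z-y)<0$ for all $z\in D$. Namely, $g=y-a$ if $y\notin B$, and $g=\nabla f_{s(y)}(y)+2\Lambda(y-a)$ if $y\in B$. If $g=0$, then $D$ is empty and we fail.

If $g\ne0$, then in suitable coordinates $E$ is the unit ball and $D$ lies in $\{\zeta\in\B_1(0):\zeta_1\le1/(n+1)\}$. We replace $E$ by the ellipsoid of least volume containing this set. By John's theorem, that ellipsoid, shrunk about its center by the factor $1/n$, lies in the set. It is therefore not the unit ball, and by its uniqueness the volume decreases by a factor less than $1$ that only depends on $n$. We repeat this, and fail once $E$ has smaller volume than a ball of radius $\delta$. This takes $O(\Lambda)$ steps and cannot happen under \eqref{eq:promise}. Finally, $c\in D$ gives $f(c)\le\theta+R$, and $R=\tau$ if $r=\delta^{1/2}$.
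\end{proof}

\subsection{Counting null steps}

For Oracle \ref{O1}, we use Alg.\ \ref{alg:test}. Unlike the inner loop of \cite{GU}, it restricts the model to $E$ and moves each trial point slightly towards $c$ before calling the oracle, as in the in-out method \cite{BN07}.

\begin{algorithm}[ht]
\caption{Level test with higher-order cutting planes}\label{alg:test}
\begin{algorithmic}[1]
\Require Oracle \ref{O1}, ball $B$, level $\theta$, tolerance $\tau$.
\State Compute $E$ and $c$ via Lem.\ \ref{lem:round}, and fail if this fails. Set $W=\emptyset$.
\For{$i=1,2,\dots$}
\State Choose $z^i\in E\cap B$ with $\T^{q,W}(z^i)\le\theta$, and fail if there is no such point.
\State Call the oracle at $y^i=(1-\eta)z^i+\eta c$.
\State If $f(y^i)\le\theta+11\tau$, then return $y^i$. Otherwise, add $y^i$ to $W$.
\EndFor
\end{algorithmic}
\end{algorithm}

The analysis rests on a reflection argument. If $f_s$ is active at $y$ and $f_{s'}+f_{s''}\approx2f_s$, then $f_{s'}$ is almost active at $y$, because $f_{s''}(y)\le f_s(y)$. The obvious choice $s''=2s-s'$ works for $\|s-s'\|$ of order $\tau^{1/2}$ and leads to $\tau^{-d/2}$ classes of indices, whereas we need $\eta^{-d/2}$. To close this gap, we reflect in the space of Taylor coefficients instead of in $S$.

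\begin{lemma}\label{lem:reflect}
Let $\Omega\subseteq\R^d$ be a compact cube, let $P:\R^d\to\R^m$ be a polynomial map of degree less than $k$, and let $\Sigma:=P(\Omega)\cap[-1,1]^m$. For every $\gamma\in(0,1]$, the set $\Sigma$ can be partitioned into at most $C(d,m,k)\,\gamma^{-d/2}$ parts such that for all $\xi,\xi'$ in the same part, there is some $\xi''\in\Sigma$ with $\|\xi'+\xi''-2\xi\|_\infty\le\gamma$.
\end{lemma}
\begin{proof}
The set $\Sigma$ is compact and semialgebraic of dimension at most $d$. By quantifier elimination, with $\Omega$ and the coefficients of $P$ as parameters, the number and degrees of the polynomials describing it are bounded in terms of $d,m,k$. Let $\varphi$ be one of the maps from Thm.\ \ref{thm:YG}. It extends to a map $[0,1]^d\to\Sigma$ with Lipschitz continuous derivative. Hence $\Psi(t):=\varphi(\sin^2t_1,\dots,\sin^2t_d)$ maps all of $\R^d$ into $\Sigma$ and satisfies
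\[
\|\Psi(t')+\Psi(2t-t')-2\Psi(t)\|_\infty\le C(d)\|t-t'\|^2\qquad\forall t,t'\in\R^d.
\]
Divide $[0,\pi/2]^d$ into $O(\gamma^{-d/2})$ cubes on which the right-hand side is at most $\gamma$. Their images, taken over all maps $\varphi$, cover $\Sigma$. We assign each point of $\Sigma$ to one image containing it.
\end{proof}

Since the bound does not depend on the coefficients of $P$, we may rescale the selection functions before applying it. The appropriate scale for $f_s$ is the weight
\[
w(s):=\theta+2R-f_s(c).
\]
As $c\in D$, we have $R\le w(s)\le4\Lambda$. The following partition only appears in the analysis and is never computed.

\begin{lemma}\label{lem:classes}
Let $E$ be an ellipsoid returned in Lem.\ \ref{lem:round}. Then $S$ can be partitioned into at most $\eta^{-d/2}\tau^{-o(1)}$ classes such that for all $s,s'$ in the same class, there is some $s''\in S$ with
\begin{equation}\label{eq:reflect}
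|f_{s'}+f_{s''}-2f_s|\le4\tau+\eta\,w(s')\qquad\text{on }E\cap B.
\end{equation}
\end{lemma}
\begin{proof}
\textbf{Part 1:} Let $z\in E'$. Then $z$ and $2c-z$ lie in $D$, so $\|z-c\|\le r$, and $f_s\le\theta+R$ at both points. By \eqref{eq:weak} with $t=1/2$,
\[
f_s(z)\ge2f_s(c)-f_s(2c-z)-2R\ge\theta+R-2w(s).
\]
Thus $|f_s-\theta|\le2w(s)$ on $E'$ for all $s\in S$.

\textbf{Part 2:} Fix $k\in\N$ and divide $S$ into $O(\delta^{-d/k})$ closed cubes with side length at most $\delta^{1/k}$. Let $\Omega$ be one of them. Let $P_s(z)$ be the Taylor polynomial of order $k-1$ of $s\mapsto T^qf_s(z,a)-\theta$ at the center of $\Omega$. It has degree at most $q$ in $z$, and
\begin{equation}\label{eq:Ps}
|P_s-(f_s-\theta)|\le C\delta\le\tau\qquad\text{on }B,\quad\forall s\in\Omega.
\end{equation}
Let $P(s)\in\R^m$, $m=\binom{n+q}{q}$, be the coefficient vector of $\zeta\mapsto P_s(c+A\zeta)$. It is a polynomial of degree less than $k$ in $s$. By Part 1 and \eqref{eq:Ps}, $|P_s(c+A\zeta)|\le3w(s)$ for $\|\zeta\|\le\mu$. By equivalence of norms on $\R^m$, there is some $C_1\ge1$, depending only on $n$ and $q$, with $\|P(s)\|_\infty\le C_1w(s)$ for all $s\in\Omega$.

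\textbf{Part 3:} For $\bar w\in\{R,2R,4R,\dots\}$, consider those $s\in\Omega$ with $\bar w\le w(s)<2\bar w$. Only $O(\Lambda)$ values of $\bar w$ occur. For these $s$, the point $P(s)/(2C_1\bar w)$ lies in $[-1,1]^m$. We classify them according to Lem.\ \ref{lem:reflect}, applied to $P/(2C_1\bar w)$ and $\gamma=\eta/(2C_1m)$. For $s,s'$ in the same class, we obtain $s''\in\Omega$ with $\|P(s')+P(s'')-2P(s)\|_\infty\le\eta\bar w/m$, and hence
\[
|P_{s'}+P_{s''}-2P_s|\le\eta\bar w\le\eta\,w(s')\qquad\text{on }E.
\]
Together with \eqref{eq:Ps}, this gives \eqref{eq:reflect}. Assigning each index to one cube, we get at most $C\delta^{-d/k}\Lambda\,\eta^{-d/2}$ classes. Since $k$ was arbitrary, the claim follows.
\end{proof}

For steep selection functions, the error $\eta\,w(s')$ in \eqref{eq:reflect} is much larger than $\tau$. However, the step towards $c$ lowers such a function by the same amount.

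\begin{lemma}\label{lem:test1}
Alg.\ \ref{alg:test} is a level test with at most $(r/\tau^{1/2})^d\,\tau^{-o(1)}$ oracle calls.
\end{lemma}
\begin{proof}
If \eqref{eq:promise} holds, then $x^*\in D\subseteq E\cap B$, and $\T^{q,W}(x^*)\le f(x^*)+\tau\le\theta$ by \eqref{eq:taylor}. So the algorithm does not fail.

All $y^i$ lie in $E\cap B$. Suppose that $s=s(y^i)$ and $s'=s(y^j)$, $j<i$, lie in the same class of Lem.\ \ref{lem:classes}. The choice of $z^i$ and \eqref{eq:taylor} give $f_{s'}(z^i)\le\theta+\tau$. By \eqref{eq:weak}, $\|z^i-c\|\le2r$, and $\eta R=\tau$,
\[
f_{s'}(y^i)\le(1-\eta)(\theta+\tau)+\eta\big(\theta+2R-w(s')\big)+4\eta R\le\theta+7\tau-\eta\,w(s').
\]
Since $f_{s''}(y^i)\le f_s(y^i)=f(y^i)$, we conclude from \eqref{eq:reflect} that
\[
f(y^i)\le2f_s(y^i)-f_{s''}(y^i)\le f_{s'}(y^i)+4\tau+\eta\,w(s')\le\theta+11\tau.
\]
Thus the algorithm stops at the latest when a class occurs for the second time. The bound follows from $\eta^{-1}=\Lambda r^2/\tau$.
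\end{proof}

\subsection{Using the index}

If the index is known, then selection functions that were never observed can be interpolated from observed ones. To keep the interpolation stable, we use the exchange argument for barycentric spanners from \cite{AK}.

\begin{lemma}\label{lem:test3}
For every $k\in\N$, there is a level test with $O(\Lambda\delta^{-d/k})$ calls to Oracle \ref{O3}.
\end{lemma}
\begin{proof}
Partition $S$ into $O(\delta^{-d/k})$ cubes $\Omega$ with side length at most $\delta^{1/k}$ and centers $s_\Omega$. For $s\in\Omega$, let $\mathbf m(s)\in[-1,1]^M$ be the vector of monomials of degree less than $k$ in $s-s_\Omega$. By Taylor's theorem, there is an unknown map $\mathbf b_\Omega:B\to[-C,C]^M$ with $|f_s-\mathbf m(s)^\top\mathbf b_\Omega|\le C\delta$ on $B$.

For each cube, we maintain a basis $v_1,\dots,v_M$ of $\R^M$ and known polynomials $G_1,\dots,G_M$ with
\begin{equation}\label{eq:basis}
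|v_i^\top\mathbf b_\Omega-G_i|\le C\delta\qquad\text{on }B,
\end{equation}
starting from $v_i=\delta e_i$ and $G_i=0$. For $s\in\Omega$, write $\mathbf m(s)=\sum_i\xi_iv_i$. We call $s$ \emph{covered} if $|\xi_i|\le2$ for all $i$. In this case, $\hat f_s:=\sum_i\xi_iG_i$ satisfies $|\hat f_s-f_s|\le(2M+1)C\delta\le\tau$ on $B$.

In each step, we choose $z\in B$ with $\hat f_s(z)\le\theta$ for all covered $s\in S$, and fail if there is none. Under \eqref{eq:promise}, $x^*$ is such a point. We then call the oracle at $z$. If $s=s(z)$ is covered, then $f(z)\le\theta+\tau$, and we return $z$. Otherwise, $|\xi_i|>2$ for some $i$, and we replace $(v_i,G_i)$ by $(\mathbf m(s),T^qf_s(\cdot,z))$ in the cube containing $s$. By \eqref{eq:taylor}, the new pair satisfies \eqref{eq:basis} with a constant that does not depend on earlier steps. The exchange at least doubles $|\det(v_1,\dots,v_M)|$, which starts at $\delta^M$ and never exceeds $M^{M/2}$. So there are $O(\Lambda)$ exchanges per cube.
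\end{proof}

\subsection{Serious steps and convergence}

We now combine the level tests into a serious step.

\begin{lemma}\label{lem:step}
Let $\|x-x^*\|\le\eps$, $\B_{2\eps}(x)\subseteq V$, and $\tau\le\eps^2$. Given $x$, $\eps$, and $\tau$, a point $x^+$ with $f(x^+)\le f(x^*)+13\tau$ can be computed with at most
\[
\Big(\frac{\eps}{\tau^{1/2}}\Big)^{\nu}\max\Big\{1,\frac{\eps}{\tau^{1/(q+1)}}\Big\}^{n-\nu}\tau^{-o(1)}
\]
calls to Oracle \ref{O1} or Oracle \ref{O2}. For Oracle \ref{O3} and any given $k\in\N$, the same holds with an additional factor $\tau^{-d/k}$.
\end{lemma}
\begin{proof}
If $\nu=n$, we take $r=\delta^{1/2}$ and the test from Lem.\ \ref{lem:round}. Otherwise, we take $r=\min\{\eps,\delta^{1/(q+1)}\}$ and the test from Lem.\ \ref{lem:test1} or Lem.\ \ref{lem:test3}. Apart from the additional factor for Oracle \ref{O3}, one test costs at most $(r/\tau^{1/2})^\nu\tau^{-o(1)}$ calls. Choose $O((\eps/r)^n)$ centers $a\in\B_\eps(x)$ such that the balls $\B_{r/2}(a)$ cover $\B_\eps(x)$.

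Start with $[\theta^-,\theta^+]=[-\Lambda,\Lambda]$ and $x^+=x$. For the midpoint $\theta$ of this interval, run the test on all balls $\B_r(a)$. If one of them returns a point, it becomes $x^+$, and we set $\theta^+=\theta$. Otherwise, we set $\theta^-=\theta$. This preserves the inequalities $\theta^-<f(x^*)+\tau$ and $f(x^+)\le\theta^++11\tau$. After $O(\Lambda)$ bisections, $\theta^+-\theta^-\le\tau$, so $x^+$ is as required. The total cost is at most $(\eps/r)^n(r/\tau^{1/2})^\nu\tau^{-o(1)}$, which is the stated bound.
\end{proof}

\begin{algorithm}[ht]
\caption{Local method}\label{alg:local}
\begin{algorithmic}[1]
\Require Initial point $x^1\in U$, initial radius $\eps_1\in(0,1/3)$, and $k\in\N$ in case of Oracle \ref{O3}.
\For{$j=1,2,\dots$}
\State Compute $x^{j+1}$ via Lem.\ \ref{lem:step} with $x=x^j$, $\eps=\eps_j$, and $\tau=\tau_j:=\eps_j^p/\ln(1/\eps_j)$.
\State Call the oracle at $x^{j+1}$ and set $\eps_{j+1}=\eps_j/2$.
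\EndFor
\end{algorithmic}
\end{algorithm}

Repeating this step gives Alg.\ \ref{alg:local}. As its answer $\hat x^l$, it names a query with the lowest objective value so far.

\begin{theorem}\label{thm:upper}
Consider any of the three oracles.
\begin{enumerate}[label=(\alph*)]
\item For every instance (and every $k$), there is some $\eps_{\max}>0$ such that Alg.\ \ref{alg:local} has exponent at most $\alpha(\nu)$ whenever $\|x^1-x^*\|\le\eps_1\le\eps_{\max}$. For Oracle \ref{O3}, the bound is $\alpha(0)+dp/k$.
\item There is a deterministic method, requiring no initial data, that has exponent at most $\alpha(\nu)$ on every instance.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{(a)} Let $V\subseteq U$ be a closed ball centered at $x^*$. Choose $\eps_{\max}$ so small that $\B_{3\eps_{\max}}(x^*)\subseteq V$, all $\tau_j$ are small enough for Lem.\ \ref{lem:step}, and $13\tau_j\le\beta\eps_{j+1}^p$ for all $j$. By induction and Assumption \ref{A2},
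\[
f(x^{j+1})-f(x^*)\le\beta\eps_{j+1}^p\qquad\text{and}\qquad\|x^{j+1}-x^*\|\le\eps_{j+1}.
\]
By Assumption \ref{A2} again, every point named after iteration $j$ is within distance $\eps_{j+1}$ of $x^*$. Since $\tau_j=\eps_j^{p+o(1)}$, the first $j$ iterations take at most $\eps_j^{-\alpha(\nu)-o(1)}$ calls, times $\eps_j^{-dp/k}$ for Oracle \ref{O3}.

\textbf{(b)} Enumerate all runs of Alg.\ \ref{alg:local} with rational $x^1,\eps_1$ and $k\in\N$. Give the $i$th run those calls whose number is an odd multiple of $2^{i-1}$. A run that becomes undefined or would leave $U$ queries the origin from then on. Name a best query among all runs. Each run is slowed down by a constant factor only, and for every $k$ there is a run to which (a) applies. The bound on the objective value in (a) carries over to the best query, and $k\to\infty$ gives the claim.
\end{proof}

Together, Thm.\ \ref{thm:lower} and Thm.\ \ref{thm:upper} show that \eqref{eq:alpha} is the optimal exponent for all three oracles.

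\section{Quadratic growth}\label{sec:quadratic}

For $p=2$, all three exponents are zero. Nevertheless, Oracles \ref{O1} and \ref{O2} differ in the cost of a single serious step when $\beta$ is small. Consider the following task: Given $\beta$ and $\eps\le1/4$, and knowing that $\|x^*\|\le\eps$, find a point within distance $\eps/(8\sqrt n)$ of $x^*$.

\begin{theorem}\label{thm:quadratic}
Let $p=2\le q$, and consider Oracle \ref{O1} or Oracle \ref{O2}.
\begin{enumerate}[label=(\alph*)]
\item Let $K:=\lfloor1/(4\sqrt{n\beta})\rfloor\ge8$. There is a finite set of instances with growth constant $\beta$, quadratic selection functions, and derivative bounds independent of $\beta$ and $\eps$, with the following property: If a method makes at most $l$ calls and solves the task on each of them with probability at least $1/2$, then $l\ge K^\nu/4$.
\item Fix derivative bounds on $S\times\B_{1/2}(0)$ and a number $\varrho\ge1$. For $\beta\to0$ and $\beta^\varrho\le\eps\le\beta$, the task can be solved deterministically with at most $\beta^{-\nu/2-o(1)}$ calls.
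\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{(a)} Divide $[-\eps/\sqrt n,\eps/\sqrt n]^\nu$ into $K^\nu$ equal cubes, and let $c$ be the center of a uniformly random one. With $h:=3\sqrt\beta\,\eps$, the box $H:=c+[-h,h]^\nu$ lies in the interior of this cube. Let
\[
f(u,v):=\max\big\{h^2-(h-\|u-c\|_\infty)_+^2,\ 3\beta(\|u\|^2-\eps^2)\big\}+\|v\|^2.
\]
Then $f(x^*)=0$ for $x^*=(c,0)$. If $\|u\|\le2\eps$, then $\|u-c\|\le3\eps$, and the first entry is at least $\min\{h^2,\|u-c\|_\infty^2\}\ge\beta\|u-c\|^2$. If $\|u\|\ge2\eps$, then the second entry is at least $\frac94\beta\|u\|^2\ge\beta\|u-c\|^2$. So Assumption \ref{A2} holds.

Represent the first entry as in \eqref{eq:famA} or \eqref{eq:famC}, with $(h^2,1,h,c)$ in place of $(\theta_j,2^{-j},2h_{j+1},u^{j+1})$. Apply Lem.\ \ref{lem:glue} to these families and the second entry, with all further $\Phi_i$ equal to zero, and then add $\|v\|^2$. This gives derivative bounds independent of $\beta$ and $\eps$. We select the second entry whenever it is active, and otherwise select as in Lem.\ \ref{lem:hide}. For $u\notin H$, the answers are then given by a map that does not depend on $c$.

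Simulate the method with this map. The probability that a query has $u\in H$ is at most $l/K^\nu$. The probability that the first coordinate of the named point is within $\eps/(8\sqrt n)$ of $c_1$ is at most $1/8+1/K\le1/4$. Hence $1/2\le l/K^\nu+1/4$.

\textbf{(b)} Apply Lem.\ \ref{lem:step} with $x=0$, $V=\B_{1/2}(0)$, and $13\tau=\beta\eps^2/(64n)$. By Assumption \ref{A2}, $x^+$ solves the task. Since $q\ge2$ and $\eps\le\beta$, the ratio $\eps/\tau^{1/(q+1)}$ is bounded. Since $\eps\ge\beta^\varrho$, we have $\tau^{-o(1)}=\beta^{-o(1)}$.
\end{proof}

For example, if $d=1$ and $\eps=\beta$, then in the worst case one such step costs $\beta^{-1/2+o(1)}$ calls with Hessians of selection functions, but $\beta^{-n/2+o(1)}$ calls with Hessians of $f$.

\section{Discussion and outlook}\label{sec:outlook}

We determined the optimal exponent for smoothly indexed max-type functions with polynomial growth, for three oracles. For $p\ge3$, it shows that the superlinear rate in oracle calls from \cite{GU} cannot be extended to this class. For $p\ge3$, $q\ge2$, and $d<n$, it also shows that derivatives of the objective cannot replace derivatives of selection functions. Several questions remain:
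\begin{itemize}
\item We proved optimality for Alg.\ \ref{alg:local}, not for the unmodified method of \cite{GU}. It would be useful to know the exact number of null steps of that method on our class.
\item An exponent of zero does not distinguish linear from superlinear convergence. For quadratic growth, and for Oracle \ref{O3} with $q\ge p-1$, our results therefore leave the precise rate open.
\item The instances in Sec.\ \ref{sec:lower} are not analytic in $s$, and their critical points accumulate at $x^*$. Thm.\ \ref{thm:lower} makes no claim about analytic families or about functions with a subdifferential error bound.
\item Lem.\ \ref{lem:classes} uses derivatives of every order in $s$. If only $k$ of them exist, its proof loses a factor $\tau^{-d/k}$, and we do not know the optimal exponent.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{GU} B. Gebken, M. Ulbrich: Superlinear convergence in nonsmooth optimization via higher-order cutting-plane models. arXiv:2603.23236 (2026)
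\bibitem{LW} A.S. Lewis, C.J.S. Wylie: A simple Newton method for local nonsmooth optimization. arXiv:1907.11742 (2019)
\bibitem{ZS} Z. Zhang, S. Sra: Linearly convergent algorithms for nonsmooth problems with unknown smooth regions. arXiv:2507.19465 (2025)
\bibitem{CD} V. Charisopoulos, D. Davis: A superlinearly convergent subgradient method for sharp semismooth problems. arXiv:2201.04611 (2022)
\bibitem{NY} A.S. Nemirovsky, D.B. Yudin: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
\bibitem{DK} K. Du, R.B. Kearfott: The cluster problem in multivariate global optimization. J. Global Optim. 5, 253--265 (1994)
\bibitem{M} R. Munos: Optimistic optimization of a deterministic function without the knowledge of its smoothness. Advances in Neural Information Processing Systems 24 (2011)
\bibitem{BF} J.W. Blankenship, J.E. Falk: Infinitely constrained optimization problems. J. Optim. Theory Appl. 19, 261--281 (1976)
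\bibitem{S} G. Still: Discretization in semi-infinite programming: the rate of convergence. Math. Program. 91, 53--69 (2001)
\bibitem{LP} J. Li, S. Pan: Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246 (2026)
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, A. Schrijver: Geometric Algorithms and Combinatorial Optimization. Springer (1988)
\bibitem{BN07} W. Ben-Ameur, J. Neto: Acceleration of cutting-plane and column generation algorithms: applications to network design. Networks 49, 3--17 (2007)
\bibitem{Y} Y. Yomdin: Volume growth and entropy. Israel J. Math. 57, 285--300 (1987)
\bibitem{G} M. Gromov: Entropy, homology and semialgebraic geometry. Ast\'erisque 145--146, 225--240 (1987)
\bibitem{BN21} G. Binyamini, D. Novikov: The Yomdin--Gromov algebraic lemma revisited. Arnold Math. J. 7, 419--430 (2021)
\bibitem{AK} B. Awerbuch, R. Kleinberg: Online linear optimization and adaptive routing. J. Comput. Syst. Sci. 74, 97--114 (2008)
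\end{thebibliography}

\end{document}
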